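# MIONet with linear branch nets: The price of encoding multilinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

MIONet approximates an operator with several inputs by a tensor product of branch nets. If the operator is linear in an input, the corresponding branch net can be made linear without losing universality. Here we ask how much accuracy this costs at a fixed network size. For an $n$-linear operator and branch nets with $p$ outputs, a classical projection argument shows that the best uniform error grows by a factor of at most $(1+\sqrt p)^n$, while the classical examples lose only $\sqrt p$. We prove that, for outputs in a space of continuous functions, the worst factor has exact order $p^{n/4}$ for every even $n$. For odd $n$, its order lies between $p^{n/4}$ and $p^{(n+1)/4}$. For outputs in general Banach spaces, the exact order is $p^{n/2}$ for every $n$. The lower bounds are explicit and survive any polynomial widening of the linear branch nets. As a consequence, linear branch nets can reduce an arbitrarily high order of convergence to an arbitrarily low one. We also show, using fast matrix multiplication, that three linear branch nets in a low-rank MIONet with $r$ terms can cost a factor $r^{0.63}$.

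## 1 Introduction

Neural operators learn maps between function spaces. DeepONet [12] uses a branch net to encode the input function and a trunk net to supply a basis for the output. Jin, Meng and Lu [8] extended it to operators
$$\mathcal G:X_1\times\cdots\times X_n\to Y .$$
Their MIONet has one branch net for each input and merges the branch nets by a tensor product. Prior knowledge about one input can therefore be built into its own branch net. In particular, they proved that a linear branch net suffices for universal approximation when $\mathcal G$ is linear in that input [8, Corollary 4], and they used one for the initial condition of an advection-diffusion system. For multilinear operators, such as convection terms, collision operators and the terms of a Born series, this suggests making every branch net linear.

However, universality gives no information at a fixed size. Later theory for multiple-input networks treats universality on more general spaces [4] and approximation and generalization rates [19, 20]. To our knowledge, it has not addressed the following question: *if $\mathcal G$ is multilinear, how much less accurate can linear branch nets be than nonlinear branch nets with the same number $p$ of outputs?*

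For one input the answer is classical. The loss is at most $1+\sqrt p$ by the theorem of Kadets and Snobar [9], and this order is attained by a theorem of Kashin [10]. For $n$ inputs, repeating the projection gives $(1+\sqrt p)^n$, and we know of no better bound in either direction. For two inputs and scalar output, the question compares approximation numbers with symmetrized approximation numbers [15]. Ullrich's recent inequality between all $s$-numbers [18] also gives a factor of order $p$ in this case.

Two other lines of work are related. Cross approximation builds low-rank factors from selected fibers of an array, with uniform-norm guarantees for matrices [5] and tensors [14, 16]. Bernstein [2] and Temlyakov [17] compared multivariate polynomial approximation with approximation in one variable at a time. In our problem the approximating subspaces may be chosen freely, so a lower bound has to defeat every choice.

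In this work, we show that the answer for $Y=C(K_0)$ and even $n$ is $p^{n/4}$, the fourth root of the number of trunk outputs. Thus two linear branch nets have the same order of cost as one, but the exponent grows without bound with $n$. For general $Y$, we show that the classical order $p^{n/2}$ is attained. For $Y=C(K_0)$ and odd $n\ge3$, our bounds differ by a factor $p^{1/4}$.

Section 2 develops the approximation theory, and Section 3 discusses the two MIONet architectures. Section 4 constructs the three operators behind the lower bounds. Section 5 concludes.

## 2 Approximation theory

All spaces are real, and $|\cdot|$ denotes the Euclidean norm of a vector. Let $X_1,\dots,X_n,Y$ be Banach spaces, let $K_i\subset X_i$ be compact, and let $\mathcal G:X_1\times\cdots\times X_n\to Y$ be bounded and $n$-linear. We write $\|\cdot\|_K$ for the uniform norm on $K=K_1\times\cdots\times K_n$. Following [8], a high-rank MIONet with widths $\mathbf p=(p_1,\dots,p_n)$ is a map
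$$S(v)=\mathbf u\langle \mathbf g_1(v_1),\dots,\mathbf g_n(v_n)\rangle=\sum_{j_1,\dots,j_n}u_{j_1\cdots j_n}\,g^1_{j_1}(v_1)\cdots g^n_{j_n}(v_n),\tag{1}$$
with branches $\mathbf g_i\in C(K_i,\mathbb R^{p_i})$ and trunk $\mathbf u\in Y^{p_1\times\cdots\times p_n}$.

**Definition 1 (Price of linear branches).** Let $e_{\mathbf p}(\mathcal G)$ be the infimum of $\|\mathcal G-S\|_K$ over all maps (1). Let $e^{\rm lin}_{\mathbf p}(\mathcal G)$ be the infimum when every $\mathbf g_i$ is a bounded linear map on $X_i$. If all widths equal $p$, write $e_p$ and $e_p^{\rm lin}$. The price $\Lambda_n(p,Y)$ is the smallest $\Lambda\ge1$ such that
$$e_p^{\rm lin}(\mathcal G)\le\Lambda\,e_p(\mathcal G)\qquad\text{for all }X_i,\ K_i\text{ and }\mathcal G .$$

In the setting of [8], the branches and the trunk can be approximated uniformly by neural networks of finitely many coordinates, with linear branches remaining linear. These infima are therefore also the best errors of actual networks with the given output widths.

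We recall the classical bound in Section 2.1 and introduce a change of measure in Section 2.2. The main theorems are stated in Section 2.3 and analyzed in Section 2.4, and Section 2.5 interprets them through tensor products. Proofs are collected in Appendix A.

### 2.1 Linearizing one branch at a time

The Kadets–Snobar theorem [9] states that every $p$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt p$. One application for each input gives the following bound.

**Property 1 (Classical bound).** *For every $Y$, we have $e^{\rm lin}_{\mathbf p}(\mathcal G)\le\prod_{i=1}^n(1+\sqrt{p_i})\;e_{\mathbf p}(\mathcal G)$.*

**Example 1 (DeepONet).** For $n=1$, $e_p$ is the Kolmogorov width of $\mathcal G(K_1)$. For the identity $\ell_2^{2p}\to\ell_\infty^{2p}$ on the unit ball, Kashin's theorem [10] gives $e_p\le Cp^{-1/2}$. The kernel of a linear branch has dimension at least $p$, so it contains a unit vector with a coordinate of size at least $2^{-1/2}$. Hence $e_p^{\rm lin}\ge2^{-1/2}$.

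### 2.2 Change of measure for a pair of subspaces

To improve on Property 1, we project all branches orthogonally with respect to suitable measures. For a finite-dimensional space $W$ of continuous functions with an $L^2(\mu)$-orthonormal basis $\{w_j\}$, put $k_W=\sum_jw_j^2$. Then $|w(x)|^2\le k_W(x)\|w\|_{L^2(\mu)}^2$ for all $w\in W$.

**Lemma 1.** *Let $\Omega$ be a compact metric space, and let $U,E\subset C(\Omega)$ be finite dimensional with $\dim U\le p$. There is a probability measure $\mu$ such that $\|\cdot\|_{L^2(\mu)}$ is a norm on $U+E$ and*
$$k_U+k_D\le3p\quad\text{on }\Omega,$$
*where $D$ is the orthogonal complement of $E$ in $U+E$.*

The proof adapts the determinant maximization of Kiefer and Wolfowitz [11]. The bound does not depend on $\dim E$.

### 2.3 Main theorems: The price of linear branches

Here $c_n$ and $C_n$ denote positive constants depending only on $n$.

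**Theorem 1.** *Let $K_0$ be an infinite compact metric space. For all $n,p\ge1$,*
$$c_n\,p^{n/4}\le\Lambda_n\big(p,C(K_0)\big)\le C_n\,p^{\lceil n/2\rceil/2}.\tag{2}$$
*In particular, the price has exact order $p^{n/4}$ for even $n$. The upper bound also holds when $Y$ is a Hilbert space. For every Banach space $Y\neq\{0\}$, we have $\Lambda_n(p,Y)\ge c_np^{(n-3)/4}$.*

**Theorem 2.** *There is a Banach space $Y$ such that, for all $n,p\ge1$,*
$$c_n\,p^{n/2}\le\Lambda_n(p,Y)\le(1+\sqrt p)^n .$$

Let $N=p^n$ be the number of trunk outputs. For even $n$, the price is thus of order $N^{1/4}$ for continuous output functions and of order $N^{1/2}$ in the worst Banach space.

**Example 2.** For $Y=C[0,1]$, the price has order $\sqrt p$ for one or two inputs, order $p$ for four inputs, and order $p^{3/2}$ for six inputs.

### 2.4 Detailed analysis

The upper bound in (2) follows from Lemma 2 and Theorem 3. An *$i$th fiber* of a function on $K$ is obtained by fixing all variables except the $i$th. Let $n\ge2$, fix a partition $\{1,\dots,n\}=I\sqcup J$ into nonempty sets, and put
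$$\lambda_I=\Big(|I|\prod_{i\in I}6p_i\Big)^{1/2},\qquad \lambda_J=\Big(|J|\prod_{i\in J}6p_i\Big)^{1/2}.$$

**Lemma 2.** *Let $U_i,E_i\subset C(K_i)$ be finite dimensional with $\dim U_i\le p_i$. There are subspaces $V_i\subset E_i$ with $\dim V_i\le p_i$ and the following property. Let $H$ be a finite-dimensional Hilbert space, let $\epsilon>0$, and let $M\in U_1\otimes\cdots\otimes U_n\otimes H$. Suppose that, for every $i$, all $i$th fibers of $M$ are within uniform distance $\epsilon$ of $E_i\otimes H$. Then some $T\in V_1\otimes\cdots\otimes V_n\otimes H$ satisfies*
$$\|M-T\|_K\le2(\lambda_I+\lambda_J)\epsilon .$$

**Theorem 3.** *If $Y$ is a Hilbert space, or $Y=C(K_0)$ for a compact metric space $K_0$, then*
$$e^{\rm lin}_{\mathbf p}(\mathcal G)\le(1+2\lambda_I+2\lambda_J)\,e_{\mathbf p}(\mathcal G).$$

The costs of the two groups of inputs are added here, whereas Property 1 multiplies them. The product arises from the interaction of the two projection errors. We show that the large singular values of this interaction can be removed by a uniformly small change of $M$. The correction is akin to the truncated pseudoinverse in pseudoskeleton approximation [6]. It depends nonlinearly on $M$, which is harmless in $C(K_0)$ because it can be made at each output point separately. By Theorem 2, no such correction exists for general $Y$.

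The lower bound in (2) cannot be avoided by a polynomial increase of the widths.

**Corollary 1 (Effect of widening).** *Fix integers $n,A\ge1$. For all sufficiently large $p$, there are compact sets $K_i$ and an $n$-linear operator $\mathcal G$ with values in $C[0,1]$ such that*
$$\|\mathcal G\|_K\le1,\qquad e_p(\mathcal G)\le C_{n,A}\,p^{-n/4},\qquad e^{\rm lin}_{p^A}(\mathcal G)\ge2^{-n-2}.$$

A loss also occurs for a single operator as the width tends to infinity.

**Corollary 2 (Order of convergence).** *Let $\alpha>0$, let $A\ge1$ be an integer, and let $n\ge4(A+2)\alpha$ be even. There are compact sets $K_i\subset\ell_2$, a bounded $n$-linear operator $\mathcal G$ on $\ell_2$ with values in $C[0,1]$, and constants $c,C>0$ such that*
$$e_p(\mathcal G)\le Cp^{-\alpha}\quad\text{and}\quad e_p^{\rm lin}(\mathcal G)\ge cp^{-\alpha/A}\qquad\text{for all }p\ge1 .$$

### 2.5 View through the tensor product of Banach spaces

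The injective tensor product respects subspaces. A scalar multilinear form therefore has the same norm whether its factors are regarded as linear functions on $K_i$ or as elements of $C(K_i)$. The price measures how far its distance to tensors of multilinear rank $\mathbf p$ fails to share this invariance.

The proof of Theorem 3 uses only that the new branches are linear combinations of fibers of $\mathcal G$. It thus applies to every continuous operator, and it preserves any property of the fibers that is closed under linear combinations. Linearity in only some of the inputs is one example. Conversely, Theorem 1 shows that any Tucker method whose factors are combinations of fibers can lose a factor $c_np^{(n-3)/4}$ in the uniform norm, however many fibers it uses.

For an operator $T:X\to Y$, the approximation number $a_{p+1}(T)$ is its distance to the operators of rank at most $p$. The symmetrized approximation number $t_{p+1}(T)$ is the uniform distance, on the product of the unit balls of $X$ and $Y^*$, from the kernel $y^*(Tx)$ to the bounded kernels of rank at most $p$.

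**Corollary 3 (Approximation numbers).** *For every operator $T$ between finite-dimensional normed spaces,*
$$a_{p+1}(T)\le(1+10\sqrt p)\,t_{p+1}(T).$$

The order $\sqrt p$ is optimal by Example 1.

## 3 Consequences for the network architectures

**MIONet (high-rank).** Theorems 1–3 apply directly to this version. The construction in Theorem 3 projects the branches onto linear functions and also refits the trunk. In the opposite direction, very little nonlinearity is needed to gain the full factor. All our examples use the branch $(w,c)\mapsto(w,|c|w)$, which is a linear map with one scalar gate.

**MIONet (low-rank).** This version has the form $\sum_{j=1}^rg^1_j(v_1)\cdots g^n_j(v_n)u_j$. Define its price $\widetilde\Lambda_n(r,Y)$ as in Definition 1. The proof of Property 1 gives $\widetilde\Lambda_n(r,Y)\le(1+\sqrt r)^n$.

Since this network has only $r$ trunk outputs, the high-rank results might suggest a price of at most $C_n\sqrt r$. This is false. Let $R(m)$ be the tensor rank of $m\times m$ matrix multiplication, and let $\omega$ be the infimum of all $\tau$ with $R(m)=O(m^\tau)$.

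**Theorem 4.** *We have $\widetilde\Lambda_2(r,\mathbb R)\le1+10\sqrt r$. For every $\tau>\omega$, there is $c_\tau>0$ such that*
$$\widetilde\Lambda_3(r,\mathbb R)\ge c_\tau\,r^{3/(2\tau)}\qquad\text{for all }r\ge1 .$$

The bound $\omega<2.376$ of [3] already gives an exponent above $0.63$. Moreover, any upper bound $\widetilde\Lambda_3(r,\mathbb R)=O(r^\gamma)$ with $\gamma<3/4$ would imply $\omega>2$.

**Remark.** Our results concern the uniform error, as does the theory in [8]. For the mean squared error with independent inputs and a Hilbert space $Y$, linear branches cost nothing. Indeed, one can apply in each variable the $L^2$ projection onto the closure of the linear functionals. This fixes $\mathcal G$, preserves either architecture, and does not increase the error.

## 4 Extremal operators

We now construct three operators on a common type of input set. The ingredients are Reed–Solomon codes and bases of quadratic characters, both standard in coding theory [13].

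Fix $n$ and an integer $h\ge1$, and put $\Gamma=2^{2nh}$. Let $\mathbb F$ be the field with $m=2^l\ge2n$ elements, and let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Put $d=m^2$ and $Z=\mathbb F^h$. For $1\le j\le2n$ and $z\in Z$, define
$$\phi_{j,z}(t)=\sum_{a=1}^hz_a\,t^{2^{(j-1)h+a}+1}.$$
The vectors $t\mapsto m^{-1/2}\chi(\phi_{j,z}(t)+xt)$, $x\in\mathbb F$, form an orthonormal basis $\mathcal U_{j,z}$ of $\mathbb R^{\mathbb F}$. For an extra label $*$, let $\mathcal U_{j,*}$ be the standard basis. For $1\le i\le n$ and $z\in Z\cup\{*\}$, we obtain the orthonormal product basis
$$\mathcal B_{i,z}=\mathcal U_{2i-1,z}\otimes\mathcal U_{2i,z}\quad\text{of }\mathbb R^d .$$

Every input space is the Euclidean space $X=\mathbb R^d\oplus(\mathbb R^d)^Z$. We write its elements as $v=(w,c)$ with $c=(c_z)_{z\in Z}$, and we let $\iota_z$ place a vector in block $z$. The set $K_i$ consists of

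- the *signals* $(b,\iota_zb)$ with $z\in Z$ and $b\in\mathcal B_{i,z}$, which have label $z$;
- the *signals* $(b,0)$ with $b\in\mathcal B_{i,*}$, which have label $*$;
- the *noise ball* $\mathcal N=\{(0,c):|c|\le d^{-1/2}\}$.

The nonlinear branch is
$$\mathbf g(w,c)=(w,|c|\,w)\in\mathbb R^{2d}.\tag{3}$$
It maps a signal to $(b,b)$ if the label is in $Z$ and to $(b,0)$ if the label is $*$, and it vanishes on the noise. A narrow linear branch cannot separate the labels from the noise in this way. The effect is related to noise folding in compressed sensing [1].

**Lemma 3.** *Let $\ell_1,\dots,\ell_n:X\to\mathbb R^q$ be linear, with $nqd\le|Z|$. There is $z\in Z$ with the following property. For every $i$ and every $b\in\mathcal B_{i,z}$, there is $\rho\in\mathcal N$ such that $x_i(b)=(b,\iota_zb)-\rho$ satisfies*
$$\ell_i(x_i(b))=\ell_i(b,0).\tag{4}$$

For $b\in\mathcal B_{i,*}$ we put $x_i(b)=(b,0)$, so that (4) holds for these vectors too. In Properties 2–4, $q$ is any positive integer with $nqd\le|Z|$.

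### 4.1 A Reed–Solomon operator

Let $\mathcal C\subset\mathbb F^{2n}$ consist of the values of the polynomials of degree less than $n$ at $2n$ distinct points. Any $n$ entries of a codeword can be prescribed freely, and they determine the others. In quantum information, the indicator of such a code is known as an absolutely maximally entangled state [7]. For $z\in Z$, define
$$\Psi_z(t)=1_{\mathcal C}(t)\,\chi\Big(\sum_{j=1}^{2n}\phi_{j,z}(t_j)\Big),\qquad t\in\mathbb F^{2n}.$$

**Lemma 4.**

(i) *If $\eta\in\mathcal U_{j,\zeta}$ and $\eta'\in\mathcal U_{j,\zeta'}$ with $\zeta\ne\zeta'$, then $|\langle\eta,\eta'\rangle|\le\Gamma m^{-1/2}$.*

(ii) *If $\eta_j\in\mathcal U_{j,\zeta_j}$ for $1\le j\le2n$, and $\#\{j:\zeta_j=z\}<n\le\#\{j:\zeta_j\ne*\}$, then*
$$|\langle\Psi_z,\eta_1\otimes\cdots\otimes\eta_{2n}\rangle|\le\delta:=\Gamma^nd^{-n/4}.$$

Grouping the positions in consecutive pairs, we regard $\Psi_z$ as an $n$-linear form on $\mathbb R^d$. For any such form $\Psi$, define an $n$-linear form on $\mathbb R^{2d}$ by
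$$\Psi^\sharp\big((w_i,a_i)_i\big)=\sum_{\substack{L\subset\{1,\dots,n\}\\|L|\ge n/2}}\Psi(y_1^L,\dots,y_n^L),\qquad y_i^L=\begin{cases}a_i,&i\in L,\\ w_i-a_i,&i\notin L.\end{cases}$$
For $v_i=(w_i,c_i)$, the operator and its approximation take values in $\ell_\infty(Z)$ and have coordinates
$$\mathcal G_z(v)=\Psi_z^\sharp\big((w_i,c_{i,z})_i\big),\qquad S_z(v)=\Psi_z^\sharp\big((\mathbf g(v_i))_i\big).$$

**Property 2.** *This operator satisfies $e_{2d}(\mathcal G)\le2^n\delta$ and $e_q^{\rm lin}(\mathcal G)\ge(1-4^n\delta)/(2^n+1)$. If $2^n\delta\le1$, then $\|\mathcal G\|_K\le1$.*

### 4.2 A tensor-valued operator

Define $\Sigma:\mathbb R^{2d}\to\mathbb R^d$ by $\Sigma(a,a')=a+a'$. Given $i$ and $z\in Z$, use on $\mathbb R^{2d}$ the coordinates
$$\xi_b(a,a')=\langle a,b\rangle\ \ (b\in\mathcal B_{i,z}),\qquad\xi_b(a,a')=\langle a',b\rangle\ \ (b\in\mathcal B_{i,*}).$$
Equip $(\mathbb R^{2d})^{\otimes n}$ with the maximum norm in the resulting product coordinates, and let $Y_z$ be its subspace $\ker\Sigma^{\otimes n}$. The $n$-linear map
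$$\Delta\big((w_i,a_i)_i\big)=\bigotimes_i(w_i-a_i,a_i)-\bigotimes_i(w_i,0)$$
takes values in $Y_z$. Let $Y$ be the $\ell_\infty$-sum of the spaces $Y_z$, and set
$$\mathcal G_z(v)=\Delta\big((w_i,c_{i,z})_i\big),\qquad S_z(v)=\Delta\big((\mathbf g(v_i))_i\big).$$

**Property 3.** *With $\sigma=\Gamma^2d^{-1/2}$, this operator satisfies $e_{2d}(\mathcal G)\le2\sigma^n$ and $e_q^{\rm lin}(\mathcal G)\ge3^{-n}-\sigma^n$.*

### 4.3 A matrix multiplication operator

Let $n=3$, identify $\mathbb R^d$ with the $m\times m$ matrices, and put $\Psi(b_1,b_2,b_3)=\operatorname{tr}(b_1b_2b_3)$. In this example we use the bases $\mathcal B_{i,z}=\mathcal U_{1,z}\otimes\mathcal U_{1,z}$ for all three inputs. Lemma 3 is unaffected by this change. Define the scalar maps
$$\mathcal G(v)=\sum_{z\in Z}\Psi^\sharp\big((w_i,c_{i,z})_i\big),\qquad S(v)=\Psi^\sharp\big((\mathbf g(v_i))_i\big).$$

**Property 4.** *The map $S$ is a low-rank MIONet with at most $4R(m)$ terms. With $\delta=\Gamma^3m^{-3/2}$, we have $\|\mathcal G-S\|_K\le16\delta$ and $e_q^{\rm lin}(\mathcal G)\ge(1-112\delta)/9$.*

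## 5 Conclusions

We have measured the uniform accuracy that MIONet can lose when multilinearity is built into its branch nets. For the high-rank version, the loss has exact order $p^{n/4}$ for continuous output functions and even $n$, and exact order $p^{n/2}$ for general Banach outputs. For the low-rank version, it can exceed the square root of the number of terms.

We have not determined the exponent for $C(K_0)$ and odd $n\ge3$, which lies in $[n/4,(n+1)/4]$. For Hilbert outputs we determine it only up to an additive constant, and for the low-rank version it remains open in general. Our lower bounds use constructed operators and have large constants. It would be useful to know whether solution operators of differential equations show a comparable loss.

## Appendix A. Proofs

**Proof of Property 1.** Fix $i$ and write (1) as $S=\sum_{j\le p_i}g^i_j(v_i)F_j$, with $F_j\in C(\prod_{k\ne i}K_k,Y)$. Let $P$ be a projection of this space onto the span of the $F_j$, with $\|P\|\le\sqrt{p_i}$. The map $v_i\mapsto P\mathcal G(v_i,\cdot)$ is bounded and linear, so it equals $\sum_j\ell_j(v_i)F_j$ for some $\ell_j\in X_i^*$. Its error is $(\mathrm{Id}-P)(\mathcal G-S)$. This linearizes the $i$th branch at the cost of a factor $1+\sqrt{p_i}$ and leaves the other branches unchanged. Repeat for each $i$. ∎

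**Proof of Lemma 1.** Choose a probability measure $\mu_0$ whose $L^2$ seminorm is a norm on $U+E$. For a subspace $W$ with a fixed basis, let $G_W(\mu)$ be its Gram determinant. Maximize
$$\log G_U(\mu)+\log G_{U+E}(\mu)-\log G_E(\mu)$$
over $\mu=(\mu_0+2\nu)/3$, where $\nu$ ranges over the probability measures. A maximizer exists by weak-$*$ compactness.

The derivative of $\log G_W$ in the direction of a signed measure is the integral of $k_W$ against that measure. Put $k=k_U+k_{U+E}-k_E=k_U+k_D$. Moving $\nu$ toward the point mass at $x$ gives
$$k(x)\le\int k\,d\nu\le\tfrac32\int k\,d\mu=\tfrac32(\dim U+\dim D)\le3p .\qquad∎$$

**Proof of Lemma 2.** Take $\mu_i$ and $D_i$ from Lemma 1. Let $P_i$ be the orthogonal projection of $U_i+E_i$ onto $E_i$. Put $Q_i=\mathrm{Id}-P_i$ and $V_i=P_iU_i$, and note that $Q_iU_i=D_i$. Acting in their own variables, the $P_i$ are commuting orthogonal projections for the product measure. Write
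$$U_I=\bigotimes_{i\in I}U_i,\quad \mu_I=\bigotimes_{i\in I}\mu_i,\quad A_I=\mathrm{Id}-\prod_{i\in I}P_i,\quad\kappa_I=\prod_{i\in I}\sqrt{6p_i},\quad\epsilon_I=\sqrt{|I|}\,\epsilon,$$
and use the same notation for $J$. Let $x$ and $x'$ denote the variables in the two groups.

*Step 1: estimates within one group.* We claim that
$$\|f\|_\infty\le\kappa_I\|f\|_{L^2(\mu_I)}\qquad\text{for }f\in A_IU_I.\tag{5}$$
Let $f=A_Iu$ and $Q_B=\prod_{i\in B}Q_i$. Then $f=\sum_{\emptyset\ne B\subset I}(-1)^{|B|+1}Q_Bu$. Each $Q_Bu$ equals $Q_Bf$, so its $L^2$ norm is at most $\|f\|_{L^2}$. It lies in the tensor product of the $D_i$ for $i\in B$ and the $U_i$ for $i\in I\setminus B$. Summing the pointwise bounds for these spaces gives
$$|f(x)|\le\prod_{i\in I}\Big(\sqrt{k_{U_i}(x_i)}+\sqrt{k_{D_i}(x_i)}\Big)\|f\|_{L^2}\le\kappa_I\|f\|_{L^2}.$$
Applying this to each coordinate extends (5) to $H$-valued functions.

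Commuting orthogonal projections satisfy $A_I\le\sum_{i\in I}Q_i$. The hypothesis on the fibers therefore gives, for every $x'$,
$$\|A_IM(\cdot,x')\|_{L^2(\mu_I)}^2\le\sum_{i\in I}\|Q_iM(\cdot,x')\|_{L^2(\mu_I)}^2\le\epsilon_I^2.\tag{6}$$
Both (5) and (6) also hold for $J$.

*Step 2: correction of $M$.* Take a singular value decomposition
$$A_IA_JM(x,x')=\sum_ks_k\,\alpha_k(x)\beta_k(x'),$$
with orthonormal systems $\alpha_k\in(A_IU_I)\otimes H$ and $\beta_k\in A_JU_J$. Define
$$f_k(x)=\int A_JM(x,x')\,\beta_k(x')\,d\mu_J(x'),\qquad \tilde f_k(x')=\int\langle A_IM(x,x'),\alpha_k(x)\rangle\,d\mu_I(x).$$
Then $f_k\in U_I\otimes H$ and $\tilde f_k\in U_J$, with $A_If_k=s_k\alpha_k$ and $A_J\tilde f_k=s_k\beta_k$. Bessel's inequality and (6) give $\sum_k|f_k(x)|^2\le\epsilon_J^2$ and $\sum_k\tilde f_k(x')^2\le\epsilon_I^2$. For $t>0$, put
$$M'(x,x')=M(x,x')-\sum_{s_k>t}s_k^{-1}f_k(x)\tilde f_k(x').$$
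This function lies in $U_1\otimes\cdots\otimes U_n\otimes H$, and $\|M-M'\|_K\le\epsilon_I\epsilon_J/t$ by the Cauchy–Schwarz inequality.

*Step 3: projection.* We have
$$A_IM'(\cdot,x')=A_IM(\cdot,x')-\sum_{s_k>t}\tilde f_k(x')\,\alpha_k,$$
which is an orthogonal projection of $A_IM(\cdot,x')$. By (5) and (6), $\|A_IM'\|_K\le\kappa_I\epsilon_I$. In the same way, $\|A_JM'\|_K\le\kappa_J\epsilon_J$.

Next, $A_IA_JM'=\sum_{s_k\le t}s_k\alpha_k\otimes\beta_k$. Estimate (5) for $J$ implies $\sum_k\beta_k(x')^2\le\kappa_J^2$. For fixed $x'$, the function $A_IA_JM'(\cdot,x')$ thus has $L^2$ norm at most $t\kappa_J$, and hence uniform norm at most $t\kappa_I\kappa_J$.

Set $T=P_1\cdots P_nM'=(\mathrm{Id}-A_I)(\mathrm{Id}-A_J)M'$. It belongs to $V_1\otimes\cdots\otimes V_n\otimes H$, and
$$\|M-T\|_K\le\frac{\epsilon_I\epsilon_J}{t}+\kappa_I\epsilon_I+\kappa_J\epsilon_J+t\kappa_I\kappa_J .$$
For $t^2=\epsilon_I\epsilon_J/(\kappa_I\kappa_J)$, the right side is $(\sqrt{\lambda_I}+\sqrt{\lambda_J})^2\epsilon\le2(\lambda_I+\lambda_J)\epsilon$. ∎

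**Proof of Theorem 3.** Take $S$ of the form (1) with $\|\mathcal G-S\|_K<\epsilon$, and let $U_i$ be the span of the components of $\mathbf g_i$.

Suppose first that $Y=C(K_0)$. The $i$th fibers of the functions $\mathcal G(\cdot)(y)$, $y\in K_0$, form a compact subset of $C(K_i)$. Let $E_i$ be the span of a sufficiently fine finite net in this set. Then $E_i$ consists of restrictions of bounded linear functionals, and every $i$th fiber of every $S(\cdot)(y)$ is within $\epsilon$ of $E_i$.

Lemma 2 gives spaces $V_i$, independent of $y$, and tensors $T_y\in\bigotimes_iV_i$ with
$$\|\mathcal G(\cdot)(y)-T_y\|_K<(1+2\lambda_I+2\lambda_J)\epsilon .$$
The same $T_y$ satisfies this strict inequality at all points near $y$. A finite partition of unity on $K_0$ combines these tensors into a map (1) with a continuous trunk and the same error bound. Its branches are bases of the $V_i$, so they are linear.

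If $Y$ is a Hilbert space, let $H$ be the span of the entries of $\mathbf u$, and let $\pi$ be the orthogonal projection onto $H$. Then $\|\pi\mathcal G-S\|_K<\epsilon$. Let $E_i$ be spanned by the coordinate functions of a sufficiently fine finite net of the $i$th fibers of $\pi\mathcal G$, and apply Lemma 2 to $M=S$. ∎

**Proof of Lemma 3.** Let $\pi_i$ be the orthogonal projection of $(\mathbb R^d)^Z$ onto the orthogonal complement of $\{c:\ell_i(0,c)=0\}$. Its rank is at most $q$, so $\sum_z\sum_i\|\pi_i\iota_z\|_{\rm HS}^2\le nq$. For some $z$, we therefore have $\|\pi_i\iota_z\|^2\le nq/|Z|\le1/d$ for all $i$. Take $\rho=(0,\pi_i\iota_zb)$. ∎

**Proof of Lemma 4.** We first prove a character sum estimate. Let $t_0,\dots,t_{2n}$ be affine functions on $\mathbb F^k$, and let $\gamma_1,\dots,\gamma_{2n}\in Z$. Suppose that $\gamma_j\ne0$ for at least $k$ indices. Suppose also that the $k$ largest such indices $j_1,\dots,j_k$ satisfy $t_{j_a}(y)=y_a$. We claim that
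$$\Big|\sum_{y\in\mathbb F^k}\chi\Big(t_0(y)+\sum_{j\ge1}\phi_{j,\gamma_j}(t_j(y))\Big)\Big|\le\Gamma^km^{k/2}.\tag{7}$$

The trace of the phase is a polynomial of degree at most two over $\mathbb F_2$. Let $B$ be its polar bilinear form, and let $\mathcal R=\{y:B(y,\cdot)=0\}$. Squaring the sum and using orthogonality of characters bounds its square by $m^k|\mathcal R|$.

The polar form of $\operatorname{Tr}(ct^{2^g+1})$ is $\operatorname{Tr}\big(t'(ct^{2^g}+(ct)^{2^{-g}})\big)$, where the power $2^{-g}$ is the inverse of the Frobenius power $2^g$. Let $L_j(t)$ be the sum of the expressions $ct^{2^g}+(ct)^{2^{-g}}$ over the monomials of $\phi_{j,\gamma_j}$. Let $\bar t_j(y)=\sum_a\bar t_{j,a}y_a$ be the linear part of $t_j$. Then $B(y,y')=\sum_j\operatorname{Tr}\big(\bar t_j(y')L_j(\bar t_j(y))\big)$, so $\mathcal R$ is given by the equations
$$L_{j_a}(y_a)+\sum_{j<\min(j_1,\dots,j_k)}\bar t_{j,a}\,L_j(\bar t_j(y))=0,\qquad a=1,\dots,k .$$

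Raise each equation to the power $\Gamma=2^{2nh}$. The exponents $g$ at position $j$ lie in $((j-1)h,jh]$. The $a$th equation therefore expresses a power $y_a^{N_a}$, with $N_a\le\Gamma^2$, as a polynomial of total degree less than $N_a$. Every function $\mathcal R\to\mathbb F$ is a polynomial, and repeated substitution reduces its degree in each variable below $\Gamma^2$. Counting dimensions gives $|\mathcal R|\le\Gamma^{2k}$, which proves (7).

Part (i) is immediate if one label is $*$. Otherwise it is the case $k=1$ of (7).

For (ii), let $n+k$ be the number of labels different from $*$. The other $n-k$ vectors fix their entries of the codeword. The remaining codewords form an affine space of dimension $k$, on which any $k$ of the unfixed entries are coordinates. Up to sign, the inner product is $m^{-(n+k)/2}$ times a sum as in (7), with $\gamma_j=z+\zeta_j$ at the unfixed positions and $\gamma_j=0$ elsewhere.

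Fewer than $n$ labels equal $z$, so more than $k$ of the $\gamma_j$ are nonzero. Use the $k$ largest of these positions as coordinates. Then (7) gives the bound $\Gamma^km^{-n/2}\le\delta$. ∎

**Proof of Property 2.** *Nonlinear branches.* Suppose first that all $v_i$ are signals, with vectors $b_i$ and labels $\zeta_i$. Then
$$\mathcal G_z(v)=\Psi_z(b)\,1\big[\#\{i:\zeta_i=z\}\ge n/2\big],\qquad S_z(v)=\Psi_z(b)\,1\big[\#\{i:\zeta_i\ne*\}\ge n/2\big].\tag{8}$$
If the two indicators differ, Lemma 4(ii) applies with every label counted twice. Hence $|\mathcal G_z(v)-S_z(v)|\le\delta$.

Now suppose that $v_i$ is noise exactly for $i$ in a nonempty set $B$. Then $S_z(v)=0$. If $k$ of the signals have label $z$, then
$$\mathcal G_z(v)=\Psi_z\big((c_{i,z})_{i\in B},(b_i)_{i\notin B}\big)\sum_{L\subset B}(-1)^{|B\setminus L|}\,1\big[k+|L|\ge n/2\big].\tag{9}$$
The last sum vanishes unless $k<n/2\le k+|B|$. In that case choose $z'\in Z\setminus\{z\}$, and expand each $c_{i,z}$, $i\in B$, in the basis $\mathcal B_{i,z'}$. The coefficients have $\ell_1$ norm at most $\sqrt d\,|c_{i,z}|$, and Lemma 4(ii) applies to every resulting term. Thus
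$$|\mathcal G_z(v)|\le2^n\delta\prod_{i\in B}\big(\sqrt d\,|c_{i,z}|\big)\le2^n\delta.\tag{10}$$
This proves the bound on $e_{2d}$.

The code $\mathcal C$ is the graph of a bijection between its first $n$ and last $n$ entries. The Cauchy–Schwarz inequality therefore gives
$$|\langle\Psi_z,\eta\otimes\eta'\rangle|\le|\eta|\,|\eta'|\qquad\text{for }\eta,\eta'\in\mathbb R^{\mathbb F^n}.\tag{11}$$
In particular $|\Psi_z(b)|\le1$ in (8). With (10), this proves the assertion about $\|\mathcal G\|_K$.

*Linear branches.* Fix linear branches $\ell_i$ of width $q$, and take $z$ and $x_i(b)$ from Lemma 3. In the product basis $\prod_i\mathcal B_{i,*}$, the tensor $\Psi_z$ has exactly $m^n$ nonzero coefficients, all equal to $\pm1$. The same holds in $\prod_i\mathcal B_{i,z}$, where its coefficients are $m^{-n}\sum_{t\in\mathcal C}\chi(x\cdot t)=1_{\mathcal C^\perp}(x)$.

For a scalar $n$-linear form $T$ on $X$, define
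$$\theta(T)=m^{-n}\Big(\sum_{b\in\prod_i\mathcal B_{i,z}}-\sum_{b\in\prod_i\mathcal B_{i,*}}\Big)\Psi_z(b)\,T\big(x_1(b_1),\dots,x_n(b_n)\big).\tag{12}$$
In the first sum, each argument is a difference of two points of $K_i$. Hence $|\theta(T)|\le(2^n+1)\|T\|_K$.

If $T$ has branches $\ell_i$, then (4) lets us replace $x_i(b_i)$ by $(b_i,0)$. Both sums then equal the inner product of $\Psi_z$ with the tensor $T((\cdot,0),\dots,(\cdot,0))$, so $\theta(T)=0$.

For $T=\mathcal G_z$, the second sum vanishes by (8). In the first sum, the terms without noise contribute $1$ to $\theta$. By (10), the other terms contribute at most $(2^n-1)2^n\delta$ in absolute value. Thus $\theta(\mathcal G_z)\ge1-4^n\delta$. Applying $\theta$ to the $z$th coordinate of the error proves the lower bound. ∎

**Proof of Property 3.** Fix $z\in Z$ and $(w,c)\in K_i$. Consider the vectors $(w-c_z,c_z)$ and $(w-|c|w,|c|w)$. Each is of one of three types: $(b,0)$ with a label other than $z$, $(0,b)$ with a label other than $*$, or $(-a,a)$ with $|a|\le d^{-1/2}$. By Lemma 4(i), all their coordinates $\xi_b$ have absolute value at most $\sigma$. The term $\bigotimes_i(w_i,0)$ cancels in $\mathcal G_z-S_z$, so $\|\mathcal G-S\|_K\le2\sigma^n$.

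Given linear branches $\ell_i$ of width $q$, take $z$ and $x_i(b)$ from Lemma 3. For an $n$-linear map $T$ with values in $(\mathbb R^{2d})^{\otimes n}$, define
$$\theta(T)=d^{-n}\sum_{b_1,\dots,b_n}(\xi_{b_1}\otimes\cdots\otimes\xi_{b_n})\,T\big(x_1(b_1),\dots,x_n(b_n)\big),$$
where $b_i$ runs over $\mathcal B_{i,z}\sqcup\mathcal B_{i,*}$. In each variable, $d$ of the arguments are differences of two points of $K_i$, and the other $d$ are points of $K_i$. Hence $|\theta(T)|\le3^n\|T\|_K$.

Suppose that $T$ has branches $\ell_i$ and values in $Y_z$. Let $T_0:(\mathbb R^d)^{\otimes n}\to Y_z$ be the linear map with $T_0(\bigotimes_iw_i)=T((w_i,0)_i)$. In each variable, $\Sigma=\sum_bb\,\xi_b$. By (4),
$$\theta(T)=d^{-n}\operatorname{tr}\big(\Sigma^{\otimes n}T_0\big)=0 .$$

On the other hand, $\theta$ takes the value $1$ on the map $v\mapsto\bigotimes_i(w_i,0)$. The map $v\mapsto\bigotimes_i(w_i-c_{i,z},c_{i,z})$ has norm at most $\sigma^n$ on $K$. Therefore $|\theta(\mathcal G_z)|\ge1-3^n\sigma^n$, which proves the lower bound. ∎

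**Proof of Property 4.** The form $\Psi^\sharp$ is a sum of four copies of $\Psi$ composed with linear maps. Its tensor rank is thus at most $4R(m)$. For rank-one matrices,
$$\Psi(\eta_1\otimes\eta_1',\eta_2\otimes\eta_2',\eta_3\otimes\eta_3')=\langle\eta_1',\eta_2\rangle\langle\eta_2',\eta_3\rangle\langle\eta_3',\eta_1\rangle .$$
By Lemma 4(i), $|\Psi(b)|\le\delta$ whenever the three labels are distinct. In a product basis with a common label, $\Psi$ has $m^3$ coefficients equal to $1$, and the rest vanish.

Suppose that all three inputs are signals. Then $\mathcal G$ equals $\Psi(b)$ if some label in $Z$ is repeated, and it is zero otherwise. The map $S$ equals $\Psi(b)$ if at least two labels lie in $Z$, and it is zero otherwise. They can differ only when the three labels are distinct, and then by at most $\delta$.

Suppose that the set $B$ of noise inputs is nonempty. Then $S=0$, and the $z$th term of $\mathcal G$ is given by (9). Whenever this term is nonzero, the signals have distinct labels. Expanding the noise inputs in bases with further distinct labels proves (10) for this term. If $|B|=1$, then $z$ must be the label of a signal, so at most two terms are nonzero. If $|B|\ge2$, the Cauchy–Schwarz inequality gives $\sum_z\prod_{i\in B}(\sqrt d\,|c_{i,z}|)\le1$. In both cases $|\mathcal G(v)|\le16\delta$.

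Finally, use (12) with $\Psi_z=\Psi$. As before, $|\theta(T)|\le9\|T\|_K$, and $\theta$ vanishes on forms with the given linear branches. The estimates above give $\theta(\mathcal G)\ge1-7\cdot16\delta$. ∎

**Proof of Theorem 1 and Corollary 1.** For $n=1$, the upper bound is Property 1. For $n\ge2$, apply Theorem 3 with $|I|=\lceil n/2\rceil$.

For the lower bounds we may assume that $p$ is large, since $\Lambda_n\ge1$. Fix $A\ge1$, put $h=2A+4$, and choose $d=4^l$ with $2d\le p<8d$. For large $p$, we have $|Z|=d^{A+2}\ge np^Ad$ and $4^n\delta\le1/2$. Property 2 then gives
$$\|\mathcal G\|_K\le1,\qquad e_p(\mathcal G)\le C_{n,A}\,p^{-n/4},\qquad e^{\rm lin}_{p^A}(\mathcal G)\ge2^{-n-2}.$$
Disjointly supported peak functions embed $\ell_\infty(Z)$ isometrically in $C(K_0)$. Evaluation at the peaks gives a projection of norm one onto this copy, so the embedding changes neither error. This proves Corollary 1, and $A=1$ gives the lower bound in (2).

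For the last assertion it suffices to treat $Y=\mathbb R$, because every line in a Banach space is the range of a projection of norm one. We may also assume $n\ge4$. Take the preceding example with $n-3$ inputs and $A=1$, and identify $Z=\mathbb F^6$ with $(\mathbb F^2)^3$. Add three inputs $a,a',a''$ ranging over the standard basis of $\mathbb R^{\mathbb F^2}$, and consider the scalar form
$$\sum_{z=(\zeta,\zeta',\zeta'')}a_\zeta\,a'_{\zeta'}\,a''_{\zeta''}\,\mathcal G_z(v).$$
Identity branches of width $d$ for the new inputs preserve the nonlinear error bound. Fixing the new inputs recovers each $\mathcal G_z$, so the linear lower bound is preserved as well. The ratio is at least $c_np^{(n-3)/4}$. ∎

**Proof of Theorem 2.** The upper bound is Property 1. Take $h=6$ and $2d\le p<8d$. For large $p$, Property 3 applies with $q=p$ and gives a ratio of at least $c_np^{n/2}$. Let $Y$ be the $\ell_2$-sum of the output spaces of these examples over all $n$ and $d$. Each summand is the range of a projection of norm one, so the errors are unchanged in $Y$. ∎

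**Proof of Theorem 4.** For $n=2$ and $Y=\mathbb R$, the high-rank and low-rank formats coincide. Theorem 3 gives the factor $1+4\sqrt{6r}\le1+10\sqrt r$.

For $n=3$, we may assume that $\tau\le3$ and that $r$ is large. Choose $C_\tau$ with $R(m)\le C_\tau m^\tau$, and let $m$ be the largest power of two with $4C_\tau m^\tau\le r$. With $h=6$, we have $3rd=O(m^5)$, so $3rd\le|Z|=m^6$ for large $r$. A low-rank MIONet with $r$ terms is a high-rank one with widths $r$. Property 4 therefore gives a ratio of at least $cm^{3/2}\ge c_\tau r^{3/(2\tau)}$. ∎

**Proof of Corollary 2.** Put $h=2A+4$. For all sufficiently large $d=4^l$, let $X^{(d)},K_i^{(d)},\mathcal G^{(d)}$ be the example of Section 4.1. Then $\dim X^{(d)}\le2d^{A+3}$, the operator is bounded by $1$ on its input set, and
$$e_{2d}(\mathcal G^{(d)})\le Cd^{-n/4},\qquad e^{\rm lin}_{d^A}(\mathcal G^{(d)})\ge2^{-n-2}.$$
Since $n$ is even, (11) bounds the multilinear norms of the $\mathcal G^{(d)}$ uniformly in $d$. Their direct sum is thus a bounded $n$-linear operator $\mathcal G$ from the Hilbert sum of the $X^{(d)}$ to $c_0$. Embed $c_0$ in $C[0,1]$ by disjointly supported peak functions. The sets
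$$K_i=\{0\}\cup\bigcup_dd^{-\alpha/n}K_i^{(d)}$$
are compact. On their product, $\mathcal G$ vanishes unless all inputs lie in the same summand. On summand $d$, all errors are multiplied by $d^{-\alpha}$.

Given $p$, use identity branches on the summands with $d^{A+3}\le p/8$. Use the rescaled branches (3) on the remaining summands with $d\le p/8$, and discard all other summands. The total width is at most $p$. With a block diagonal trunk, the errors in the three ranges are at most
$$0,\qquad Cd^{-\alpha-n/4}\le Cd^{-(A+3)\alpha}\le C(p/8)^{-\alpha},\qquad d^{-\alpha}\le(p/8)^{-\alpha}.$$

For the lower bound, take the smallest admissible $d$ with $d^A\ge p$. Restricting to this summand and evaluating at its peaks gives $e_p^{\rm lin}(\mathcal G)\ge2^{-n-2}d^{-\alpha}\ge cp^{-\alpha/A}$. ∎

**Proof of Corollary 3.** Apply Theorem 3 to $\mathcal G(x,y^*)=y^*(Tx)$ on the two unit balls. Then $e_p^{\rm lin}(\mathcal G)=a_{p+1}(T)$. Given a bounded kernel of rank at most $p$, sample its factors on fine nets and extend them by partitions of unity. This makes the factors continuous, and by uniform continuity of $\mathcal G$ it increases the error arbitrarily little. Hence $e_p(\mathcal G)=t_{p+1}(T)$. ∎

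## References

1. E. Arias-Castro and Y. C. Eldar. Noise folding in compressed sensing. *IEEE Signal Processing Letters*, 18:478–481, 2011.
2. S. N. Bernstein. On the best approximation of functions of several variables by means of polynomials or trigonometric sums. *Trudy Mat. Inst. Steklov.*, 38:24–29, 1951.
3. D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9:251–280, 1990.
4. J. Gödeke and P. Fernsel. New universal operator approximation theorem for encoder-decoder architectures. arXiv:2503.24092, 2025.
5. S. A. Goreinov and E. E. Tyrtyshnikov. Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm. *Doklady Mathematics*, 83:374–375, 2011.
6. S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261:1–21, 1997.
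7. W. Helwig and W. Cui. Absolutely maximally entangled states: Existence and applications. arXiv:1306.2536, 2013.
8. P. Jin, S. Meng, and L. Lu. MIONet: Learning multiple-input operators via tensor product. arXiv:2202.06137, 2022.
9. M. I. Kadets and M. G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10:694–696, 1971.
10. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.
11. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.
12. L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 3:218–229, 2021.
13. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
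14. I. V. Oseledets, D. V. Savostianov, and E. E. Tyrtyshnikov. Tucker dimensionality reduction of three-dimensional arrays in linear time. *SIAM Journal on Matrix Analysis and Applications*, 30:939–956, 2008.
15. A. Pietsch. *Operator Ideals*. North-Holland, 1980.
16. D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. arXiv:1305.1818, 2013.
17. V. N. Temlyakov. Relations between best approximations of functions of two variables. *Mathematical Notes*, 29:51–58, 1981.
18. M. Ullrich. On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024, 2026.
19. A. Weihs and H. Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724, 2026.
20. Y. Yang, Z. Zhang, W. Zhu, W. Liao, and H. Liu. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419, 2026.
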